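# No polynomial-time exact stability test for incommensurate fractional differential systems unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of deciding whether a linear Caputo system with different orders in different equations is asymptotically stable. The dimension $n$ is part of the input. For rational data, the known criteria lead to a running time that is polynomial in the input length $\ell$ and in the common denominator $m$ of the orders. We prove that no exact test runs in time $\ell^{O(1)}m^{o(1)}$ unless FPT = W[1], that is, unless the clique problem is fixed-parameter tractable. The hard systems are written in ordinary binary notation and have very small orders. A second reduction uses floating-point entries with unbounded exponents. It excludes polynomial time under the same hypothesis for orders in any prescribed interval, on systems whose stability is unaffected by relative errors of size $1/n$ in the entries. We also count eigenvalues, without any hypothesis. If the orders come from a fixed finite set of rational rank $r$, the largest possible number of eigenvalues is $n^{r+o(1)}$, and this many can be positive.

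## 1 Introduction

The question behind this paper is whether the stability of the system

$$
{}^CD^{\hat\alpha}_{0^+}x(t)=Ax(t),\qquad A\in M_n(\mathbb R),\quad \hat\alpha=(\alpha_1,\dots,\alpha_n)\in(0,1]^n, \tag{1}
$$

can be decided efficiently. When all orders equal one, the Routh–Hurwitz criterion does this in polynomial time. For general orders, Deng, Li and Lü [6] reduced the question to locating the zeros of a characteristic function. Planar systems are treated in [3], and frequency domain tests are given in [18, 19].

Diethelm, Hashemishahraki, Thai and Tuan [8] obtained an algebraic criterion in every dimension. For rational orders with common denominator $m$, it uses a companion matrix of size $m(\alpha_1+\dots+\alpha_n)$. Irrational orders are approximated by rational ones. Diethelm and Hashemishahraki [7] later replaced this matrix by a simpler pencil, whose size is again proportional to a common denominator. A denominator is exponentially large in its number of digits, so neither method runs in polynomial time. The number of zeros of the characteristic function has also remained unclear; see [7, Remark 2].

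We prove three results.

* Unless FPT = W[1], no algorithm decides stability for all rational data in time $\ell^{O(1)}m^{o(1)}$, where $\ell$ is the binary input length (Theorem 3.9). Under this hypothesis, the dependence on $m$ in [8] cannot be reduced to a subpolynomial one by any method. The systems in the proof have unbounded dimension and very small orders, and they depend on exact cancellation.
* For orders from a fixed finite set that spans an $r$-dimensional space over $\mathbb Q$, the maximal number of eigenvalues is $n^{r+o(1)}$. So is the maximal number of positive eigenvalues (Theorem 4.3). This result is unconditional.
* If the entries are floating-point numbers with unbounded exponents, polynomial time is impossible unless FPT = W[1], even for orders in a prescribed interval such as $[0.99,1]$. Here the answer survives relative errors of size $1/n$ in all entries (Theorem 5.1).

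The familiar hardness results on linear stability concern families of systems or the search for a controller [1]. Ours concern one given system, and we know of no earlier hardness result for (1). The known reductions for polynomials do not appear to transfer. Plaisted [16] needs roots of unity all around the unit circle, whereas only a sector of opening $\pi/m$ matters here. Perrucci and Sabia [15] need repeated composition, whereas the characteristic function has degree one in each $z^{\alpha_i}$.

Our main reduction encodes a Boolean formula in a sum of dilated theta functions. Jacobi's transformation makes each summand a narrow peak, although its coefficients are small. Polynomials with small coefficients that are very flat near $1$ are studied in [2]. To turn the sum into a small system we adapt the method by which Frijio [10] recently disproved the $\tau$-conjecture for Newton polygons. The other two results rest on a variant of the parametric shortest path construction of Carstensen [4] and Mulmuley and Shah [14]; see also [11].

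Section 2 fixes notation. Section 3 proves the main theorem. Section 4 counts eigenvalues, and Section 5 treats orders in a prescribed interval. Two examples follow in Section 6.

## 2 Preliminaries

As in [8], we write $z^{\hat\alpha}I=\operatorname{diag}(z^{\alpha_1},\dots,z^{\alpha_n})$ with principal branches. The zeros of

$$
Q(z)=\det(z^{\hat\alpha}I-A)
$$

form the $\hat\alpha$-order spectrum of $A$, and we call them *eigenvalues*. We call (1) *stable* if it has no eigenvalue in $\mathbb C_{\ge0}=\{z:\Re z\ge0\}$. This is equivalent to asymptotic stability; see [6] and [7, Theorems 1 and 2].

A *realization* of a function $H$ is a system ${}^CD^{\hat\alpha}_{0^+}x=A_0x+\mathbf b u$ with output $\delta u+\mathbf c^{\mathrm T}x$ such that

$$
H(z)=\delta+\mathbf c^{\mathrm T}(z^{\hat\alpha}I-A_0)^{-1}\mathbf b .
$$

Suppose that realizations are placed on the edges of an acyclic graph, each receiving the sum of the outputs that enter its tail. The resulting system realizes the sum, over all paths from input to output, of the products of the edge functions. Its matrix is block triangular, with the original matrices as diagonal blocks. In particular, sums and products can be realized in this way. Wherever $z^{\hat\alpha}I-A_0$ is invertible, we have

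$$
\det\big(z^{\hat\alpha}I-A_0+\rho\,\mathbf b\mathbf c^{\mathrm T}\big)=\det(z^{\hat\alpha}I-A_0)\,\big(1+\rho(H(z)-\delta)\big). \tag{2}
$$

A *formula* is a conjunction of clauses, each a disjunction of any number of literals. We discard repeated and tautological clauses. The hypothesis FPT $\ne$ W[1] states that no algorithm decides whether a graph with $V$ vertices has a clique of size $k$ in time $C(k)V^{O(1)}$, for any function $C$ and with an exponent independent of $k$ [9].

**Lemma 2.1.** *From a graph with $V\ge2$ vertices and an integer $k\ge2$, one can compute in time polynomial in $k$ and $V$ a formula with $k\lceil\log_2V\rceil$ variables and at most $2k^2V^2$ clauses that is satisfiable if and only if the graph has a clique of size $k$.*

*Proof.* Use $k$ blocks of $\lceil\log_2V\rceil$ variables. For each pair of blocks, and each pair of bit strings that do not name two adjacent vertices, add the clause excluding that pair of values. ∎

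## 3 The stability problem: The case $\hat\alpha\in((0,1]\cap\mathbb Q)^n$

Throughout this section, $\Phi$ is a formula with $v$ variables and $c$ clauses, where $1\le c\le3^v$. We put

$$
N=2^v,\qquad M=N^4,\qquad \mu=N^6,\qquad L=N^{10},\qquad m=N^{54}. \tag{3}
$$

By adding unused variables, we may assume that $N$ is large. We first attach a polynomial of high degree to $\Phi$. We then find a short expression for it, and finally convert that expression into a system.

### 3.1 A polynomial that detects satisfying assignments

For $1\le j\le N$, read the binary digits of $j-1$ as an assignment. Let $\psi(j)$ be twice the number of clauses that it violates, minus one. Thus $\psi(j)=-1$ for a satisfying assignment, and $1\le\psi(j)\le2N^2$ otherwise. Define

$$
f(Y)=\sum_{j=1}^N\psi(j)\sum_{a=-M}^{M}(-1)^aY^{\mu(j-1)+ja^2},
\qquad
\vartheta_M(\tau)=\sum_{a=-M}^M(-1)^ae^{-a^2\tau}.
$$

Then $f(0)=\psi(1)\ne0$, $\deg f\le2N^9$, and

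$$
f(e^{-t})=\sum_{j=1}^N\psi(j)\,e^{-\mu(j-1)t}\,\vartheta_M(jt). \tag{4}
$$

For $\Re\tau>0$, the full series $\vartheta=\vartheta_\infty$ satisfies the classical identities of Gauss and Jacobi,

$$
\vartheta(\tau)=\prod_{l\ge1}\tanh\frac{l\tau}2=2\sqrt{\frac\pi\tau}\,\sum_{l\ge0}e^{-\pi^2(2l+1)^2/(4\tau)}. \tag{5}
$$

**Lemma 3.1.** *Let $M$ be even and sufficiently large. For all real $\tau$ and $y$ with $|y|\le M^{-13}$, we have $\vartheta_M(\tau)>0$ and*

$$
|\vartheta_M(\tau+\mathrm iy)-\vartheta_M(\tau)|\le\tfrac12\vartheta_M(\tau).
$$

*Moreover, $0\le\vartheta_M(\tau)-\vartheta(\tau)\le2e^{-M^2\tau}$ for $\tau>0$.*

*Proof.* Put $\tau_1=M^{-4}$. If $|\tau|\le\tau_1$, every term differs by $O(M^{-2})$ from its value at $0$. Since $\vartheta_M(0)=1$, both $\vartheta_M(\tau)$ and $\vartheta_M(\tau+\mathrm iy)$ equal $1+O(M^{-1})$.

Let $\tau\le-\tau_1$. Pair each positive even index $a$ with $a-1$. All pairs are positive, and the last one gives

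$$
\vartheta_M(\tau)\ge2e^{-M^2\tau}(1-e^{-\tau_1})\ge\tau_1e^{-M^2\tau}.
$$

Adding $\mathrm iy$ changes the sum by at most $2M^3|y|e^{-M^2\tau}$. The relative change is therefore at most $2M^{-6}$.

For $\tau>0$, write $\vartheta_M=\vartheta+2R$ with $R(\tau)=\sum_{a>M}(-1)^{a+1}e^{-a^2\tau}$. This series alternates, its terms decrease in modulus, and its first term is positive. That proves the last assertion.

Finally, let $\tau\ge\tau_1$. The first two terms give $R(\tau)\ge\frac12\tau_1e^{-(M+1)^2\tau}$, while

$$
|R(\tau+\mathrm iy)-R(\tau)|\le|y|\,e^{-(M+1)^2\tau}\sum_{l\ge0}\big((M+1)^2+l\big)e^{-l\tau_1}.
$$

The last sum is $O(M^8)$, so the relative change of $R$ is $O(M^{-1})$. By the product in (5), $\vartheta$ is positive on the positive axis, and on $\Re\tau\ge\tau_1$ we have

$$
|\vartheta'/\vartheta|\le\sum_{l\ge1}\frac l{\sinh(l\tau_1)}=O(\tau_1^{-2})=O(M^8).
$$

So the relative change of $\vartheta$ is $O(M^{-5})$. Since $\vartheta(\tau)$ and $R(\tau)$ are both positive, the claim follows. ∎

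**Proposition 3.2.** *Let $N$ be sufficiently large, let $E\ge1$ and $1\le d\le N$ be integers, and put $g(Y)=Ef(Y)+Y^{Ld}$.*

*(i) If $\Phi$ is unsatisfiable, then $g(z^{-1/m})\ne0$ for all $z\in\mathbb C_{\ge0}\setminus\{0\}$.*

*(ii) If $\Phi$ is satisfiable, then $g$ has a positive root.*

*Proof.* (i) Write $z^{-1/m}=e^{-t}$ with $|\Im t|\le\pi/(2m)$. Then $|\Im(jt)|\le M^{-13}$ for $j\le N$. By Lemma 3.1, $\vartheta_M(jt)$ is nonzero and its argument has modulus at most $\pi/6$. The arguments of $e^{-\mu(j-1)t}$ and $e^{-Ldt}$ are $O(N^{-43})$. All $\psi(j)$ are positive, so (4) gives $\Re g(e^{-t})>0$.

(ii) Put $\phi(\tau)=e^{-\mu\tau}\vartheta_M(\tau)$ and $\tau_0=\pi/(2N^3)$. For $\tau=x\tau_0$ we have

$$
\mu\tau+\frac{\pi^2}{4\tau}=\frac\pi2N^3\Big(x+\frac1x\Big).
$$

By (5) and Lemma 3.1, $\phi(\tau_0)\ge e^{-\pi N^3}$. Now let $x=j'/j$ with $j'\ne j$ in $\{1,\dots,N\}$. Then $x+1/x\ge2+N^{-2}$ and $\pi/(2N^4)\le x\tau_0\le1$. The same two results give

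$$
0<\phi(x\tau_0)\le O(N^2)\,e^{-\pi N^3-\pi N/2}+2e^{-\pi N^4/2}.
$$

Choose $j$ with $\psi(j)=-1$, and put $t=\tau_0/j$. By (4),

$$
f(e^{-t})=e^{\mu t}\sum_{j'=1}^N\psi(j')\phi(j't)=e^{\mu t}\phi(\tau_0)\,(-1+o(1))\le-\tfrac12e^{-\pi N^3}.
$$

Since $e^{-Ldt}\le e^{-\pi N^6/2}$, we obtain $g(e^{-t})<0$. On the other hand, $g(Y)\to+\infty$ as $Y\to+\infty$, because $Ld>\deg f$. ∎

### 3.2 A short expression for the polynomial

Frijio [10, Theorem 1.1] writes $Y^H\sum_{a<2^v}(-X)^aY^{a^2}$, for some $H$, as a sum of products of sparse polynomials of total size $2^{o(v)}$. We need a cubic exponent and a bound on the running time. We must also avoid the factor $Y^H$, because Proposition 3.7 requires a nonzero constant term. We therefore give a full proof.

The use of interpolation and the grid reduction below come from [10]. In place of the identity on integer partitions used there, we use anticommuting matrices, as in Hrubeš's work on sums of squares [13].

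**Definition 3.3.** A *$(K,w)$-network* has $K$ vertices and one edge for every ordered pair of vertices, loops included. Every vertex carries a list of *records*. A record consists of a monomial $\gamma Y^\lambda$, with $\gamma\in\mathbb Z$ and an integer $\lambda\ge0$, and of a $w$-bit label for each of the $2K$ edge ends at that vertex.

A choice of one record per vertex is *consistent* if both ends of every edge receive the same label. The *value* of the network is the sum, over all consistent choices, of the product of the chosen monomials. Its *length* is the size of its longest list. Its *degree* is the sum, over all vertices, of the largest exponent in the list.

A *subcube* is a set $\mathcal C\subset\{1,\dots,N\}$ obtained by prescribing some binary digits of $j-1$. We put

$$
G_{\mathcal C}(Y)=\sum_{j\in\mathcal C}\sum_{a=1}^M(-1)^aY^{\mu(j-1)+ja^2}.
$$

**Lemma 3.4.** *For every $K$ there is a multiple $w$ of $22$, with $K^2w\le96v+O_K(1)$, such that every $G_{\mathcal C}$ is the value of a $(K,w)$-network with coefficients $\pm1$, length at most $2^{2Kw}$ and degree at most $2KN^9$. The network can be computed in time $O_K(2^{O(Kw)})$.*

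*Proof.* Put $b=2^{\lceil4v/K^2\rceil}$ and $T=b^K$, and number the vertices $0,\dots,K-1$. Vertex $p$ chooses the base-$b$ digits of $j-1$ and $a-1$ in the positions $p+Kq$, $0\le q<K$. The conditions $j\in\mathcal C$ and $a\le M$ restrict single bits, so each vertex can enforce its share of them.

Let $J_p(Z)$ and $A_p(Z)$ be the polynomials whose coefficients of $Z^q$ are these digits, with $1$ added to $J_0$ and to $A_0$. Put

$$
J=\sum_pb^pJ_p,\qquad A_*=\sum_pb^pA_p,\qquad P=JA_*^2 .
$$

Then $P$ has nonnegative integer coefficients, $\deg P<3K$, and $P(T)=ja^2$.

For $0\le u<3K$, call the vertex $u\bmod K$ the owner of $u$. The labels carry three rounds of messages.

1. Vertex $p$ sends $J_p(u)$ and $A_p(u)$ to the owner of $u$, which computes $P(u)$. These messages are integers of size $O_K(b)$.
2. The owner writes $P(u)=\sum_{p<K}b^{3p}P_{pu}$ in base $b^3$, leaving any overflow in the top digit, and sends $P_{pu}$ to vertex $p$. These integers have size $O_K(b^3)$.
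3. Vertex $p$ forms the polynomial $P_p$ of degree less than $3K$ with $P_p(u)=P_{pu}$ for all $u$. It sends the coefficient of $Z^u$ to the owner of $u$. After multiplication by $(3K-1)!$, this is an integer of size $O_K(b^3)$.

Since $P=\sum_pb^{3p}P_p$, the owner of $u$ can now compute the coefficient $c_u$ of $Z^u$ in $P$. Each edge carries $3(1+1+3+3)\log_2b+O_K(1)$ bits. After padding, this gives the bound on $w$.

A record of vertex $p$ is determined by its own digits and by arbitrary incoming messages, from which it computes its outgoing ones. Its monomial is $\pm Y^\lambda$ with

$$
\lambda=\mu j_p+\sum_{u\equiv p\ (\mathrm{mod}\ K)}c_uT^u ,
$$

where $j_p$ is the contribution of its digits to $j-1$. The sign is $(-1)^a$ at vertex $0$, which knows the parity of $a$, and $+$ elsewhere. We discard a record if a message is out of range, if some $c_u$ is not a nonnegative integer, or if $\lambda>2N^9$. No record arising from an actual pair $(j,a)$ is discarded.

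By induction on the rounds, the consistent choices correspond bijectively to the pairs $(j,a)$. Their exponents add up to $\mu(j-1)+P(T)$, as required. Each list has at most $b^{2K}2^{Kw}\le2^{2Kw}$ records. ∎

**Lemma 3.5.** *For every $K'$ one can compute $K\ge K'$ with the following property. Let $w$ be a positive multiple of $22$, and consider a $(K,w)$-network of length at most $S$. Its value, multiplied by $2^{K^2w/11}$, is the sum of the values of $2^{K^2}$ $(K',w')$-networks. Here $w'$ is a multiple of $22$ that depends only on $K'$ and $w$, and*

$$
K'^2w'\le0.99\,K^2w .
$$

*The new networks have no larger degree, and length at most $S'=S^{2K/K'}2^{2K'w'}$. Up to a factor depending on $K$, they can be computed in time polynomial in $S'$ and in the bit length of a record.*

*Proof.* Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\operatorname{diag}(1,-1)$. The eight signed permutation matrices $e_b=Z^{\otimes(b-1)}\otimes X\otimes I_2^{\otimes(8-b)}$ have size $2^8$, square to the identity and anticommute. Hence

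$$
2\delta_{ac}\delta_{bd}=\sum_y(e_b)_{ay}(e_d)_{yc}+\sum_y(e_d)_{ay}(e_b)_{yc}. \tag{6}
$$

The indices $a,c,y$ have $8$ bits, and $b,d$ have $3$ bits.

Write $w=22t$, and now let $a,b,c,d$ be $2t$-tuples of such indices. Say that a function of $(a,b,c,d)$ has *row cost* $\beta$ if it equals

$$
\sum_{\xi\in\{0,1\}^\beta}U(\xi,a,b)\,U'(\xi,c,d)
$$

with integer-valued $U$ and $U'$. Define *column cost* in the same way, with the pairs $(a,d)$ and $(c,b)$. Every integer-valued function has row cost and column cost $22t$, since $\xi$ can be a copy of the first pair.

Multiply (6) over the $2t$ coordinates and expand. This gives

$$
2^{2t}\delta_{ac}\delta_{bd}=F^{\rm row}+F^{\rm col}, \tag{7}
$$

where $F^{\rm row}$ collects the terms in which the first summand of (6) is taken on a set $\mathcal I$ of at least $t$ coordinates. The function $F^{\rm row}$ has row cost $21t$. Indeed, let $\xi$ consist of the set $\mathcal I$, the indices $y_s$ for $s\in\mathcal I$, and copies of $(a_s,b_s)$ for $s\notin\mathcal I$. This takes at most $2t+16t+3t$ bits. In the remaining terms, the second summand is taken at least $t$ times, so $F^{\rm col}$ has column cost $21t$. In all these factorizations, $U$ and $U'$ are bounded by $2^{2t}$ and computable in time $2^{O(t)}$.

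Take $K=q^2$, with $q$ to be chosen, and arrange the vertices in a $q\times q$ grid. Split each label into a first part of $16t$ bits and a second part of $6t$ bits. For a quadruple $(i,j,k,l)$, let

* $a$ and $c$ be the first parts at the tail and head of the edge $(i,j)\to(k,l)$;
* $b$ and $d$ be the second parts at the tail and head of the edge $(i,l)\to(k,j)$.

Every part of every edge occurs in exactly one quadruple. So the indicator of consistency is the product of $\delta_{ac}\delta_{bd}$ over all $K^2$ quadruples. The pairs $(a,b)$ and $(c,d)$ belong to rows $i$ and $k$. The pairs $(a,d)$ and $(c,b)$ belong to columns $j$ and $l$.

Insert (7) for every quadruple and expand into $2^{K^2}$ terms. Fix one term. At least half of its factors are of the same kind. We assume that they are $F^{\rm row}$; otherwise the argument applies to columns. Factor every function across rows, at cost $21t$ or $22t$. Let $\beta_{ik}$ be the total cost of the quadruples with given $i$ and $k$. Then

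$$
\beta_{ik}\le22tq^2,\qquad \sum_{i,k}\beta_{ik}\le21.5\,tq^4 .
$$

Assign the rows independently and uniformly to $K'$ groups. For groups $G$ and $G'$, possibly equal, the sum $\sum_{i\in G,\,k\in G'}\beta_{ik}$ has mean at most $21.5\,tq^4/K'^2+22tq^3$. Its variance is at most $4q^3(22tq^2)^2$, because summands without a common index are independent. Let $q$ be large in terms of $K'$. By Chebyshev's inequality, some assignment makes all these sums at most $21.7\,tq^4/K'^2$ and puts at most $2q/K'$ rows in every group. We find one by trying all $K'^q$ assignments.

The groups are the new vertices. The label of $G\to G'$ is the concatenation of the indices $\xi$ of the quadruples with $i\in G$ and $k\in G'$. We pad it with zeros to length $w'$, the least multiple of $22$ that is at least $21.7\,tq^4/K'^2$. For large $q$,

$$
K'^2w'\le21.7\,tq^4+22K'^2\le0.99\,K^2w .
$$

A new record consists of one old record for each vertex of the group and a choice of all new labels at the group. Its monomial is the product of the old monomials and of the factors $U$ and $U'$ that belong to the rows of the group. By distributivity, the value of the new network is the fixed term. A group contains at most $2K/K'$ old vertices, which gives the bounds on length and time. The degree does not increase. ∎

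**Proposition 3.6.** *Let $k\ge1$, and let $N$ exceed a computable bound depending on $k$. In time $C(k)(c\,2^{v/k})^{O(1)}$, one can compute an identity*

$$
Ef(Y)=\sum_i\prod_{l=1}^dP_{il}(Y). \tag{8}
$$

*Here $E$ is a power of two, $d\le N$, and the $P_{il}\in\mathbb Z[Y]$ have degree less than $L$ and are given as lists of monomials. The function $C$ is computable, and the exponent is absolute.*

*Proof.* Choose $h$ with $96\cdot0.99^h\le1/k$, and put $K_h=96\cdot2^{h+2}k$. For $i=h-1,\dots,0$, obtain $K_i$ from $K_{i+1}$ by Lemma 3.5. Start with the $(K_0,w)$-network of Lemma 3.4 for $G_{\mathcal C}$, and put $W=K_0^2w\le96v+O_k(1)$.

Apply Lemma 3.5 $h$ times. By induction, after $i$ steps we have $O_k(1)$ networks of type $(K_i,w_i)$ with

$$
K_i^2w_i\le0.99^iW,\qquad \text{length}\le2^{(2^{i+2}-2)W/K_i}.
$$

All these lengths are $O_k(2^{v/k})$, and all records have $O_k(v)$ bits.

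A final network has $2^{K_h^2w_h}=O_k(2^{v/k})$ labellings of its edges. For each labelling, the sum over the matching records is a product of $K_h$ polynomials. Each of them has $O_k(2^{v/k})$ monomials and degree at most $2K_0N^9<L$. This expresses $EG_{\mathcal C}$ in the required form, with $E$ independent of $\mathcal C$.

The polynomial $\sum_{j\in\mathcal C}Y^{\mu(j-1)}$ is a product of $v$ factors of the form $1$, $Y^{\mu2^i}$ or $1+Y^{\mu2^i}$. Let $f_{\mathcal C}$ be its sum with $2G_{\mathcal C}$. The assignments violating a clause form a subcube, and

$$
f=2\sum_{\text{clauses}}f_{\mathcal C}-f_{\{1,\dots,N\}} .
$$

It remains to pad all products with factors $1$ to the common length $d=\max\{K_h,v\}$. ∎

### 3.3 From the polynomial to a fractional system

The values of $f$ in Proposition 3.2 are extremely small. The conversion below is therefore exact, and it creates no eigenvalue at the origin.

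**Proposition 3.7.** *From (8) one can compute in polynomial time a rational matrix $A$ and orders in $\{1/m,\dots,(L-1)/m\}$ with the following property. The eigenvalues of (1) in $\mathbb C_{\ge0}$ are exactly the points $z\in\mathbb C_{\ge0}\setminus\{0\}$ with $g(z^{-1/m})=0$, where $g=Ef+Y^{Ld}$.*

*Proof.* Put $Y=z^{-1/m}$. For $0<\lambda<L$, consider

$$
{}^CD^{\lambda/m}_{0^+}x_1=u-x_2,\qquad {}^CD^{(L-\lambda)/m}_{0^+}x_2=x_1 .
$$

The characteristic function of this block is $1+z^{L/m}$, which has no zero in $\mathbb C_{\ge0}$. The outputs $u-x_2$, $x_1$ and $x_2$ realize

$$
\frac1{1+Y^L},\qquad\frac{Y^\lambda}{1+Y^L},\qquad\frac{Y^L}{1+Y^L}.
$$

So one block realizes $Y^\lambda/(1+Y^L)$ for any $0\le\lambda\le L$.

Add to (8) a product of $d$ factors $Y^L$. Use one block for each monomial, and connect the blocks as the sums and products prescribe. Every product has $d$ factors, so we obtain a realization of

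$$
H(z)=\frac{g(Y)}{(1+Y^L)^d},\qquad\text{with}\quad\det(z^{\hat\alpha}I-A_0)=(1+z^{L/m})^{n/2}.
$$

Its data are integers of polynomial bit length. Letting $z\to+\infty$ shows that $\delta=g(0)=E\psi(1)\ne0$. Put $A=A_0-\mathbf b\mathbf c^{\mathrm T}/\delta$. By (2),

$$
Q(z)=\delta^{-1}(1+z^{L/m})^{n/2}H(z)\qquad(z\in\mathbb C_{\ge0}\setminus\{0\}).
$$

Finally, $g$ is monic of degree $Ld$, so $H(z)\to1$ as $z\to0$. Hence $Q(0)=1/\delta\ne0$. ∎

**Theorem 3.8.** *There are a computable function $C$ and an algorithm with the following properties. Given $k\ge1$ and a formula $\Phi$ with $v$ variables and $c\ge1$ clauses, the algorithm outputs a system (1) with rational data in binary notation such that:*

*(i) the system is stable if $\Phi$ is unsatisfiable;*

*(ii) the system has a positive eigenvalue if $\Phi$ is satisfiable;*

*(iii) the orders have a common denominator at most $C(k)2^{54v}$.*

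*The running time is $C(k)(c\,2^{v/k})^{O(1)}$, with an absolute exponent.*

*Proof.* Add a number of unused variables that depends only on $k$, so that $N$ is large enough. Then apply Propositions 3.6, 3.7 and 3.2. ∎

**Theorem 3.9.** *Assume that FPT $\ne$ W[1]. For a system (1) with rational data, let $\ell$ be the binary input length and $m$ the least common denominator of the orders. No algorithm decides the stability of all such systems in time $\ell^{O(1)}m^{o(1)}$. In particular, no algorithm does so in polynomial time.*

*Proof.* Suppose that an algorithm runs in time $O_\epsilon(\ell^{C_0}m^\epsilon)$ for every $\epsilon>0$, with $C_0$ fixed. Given a graph with $V$ vertices and an integer $k$, apply Lemma 2.1 and then Theorem 3.8 with the same $k$. Since $2^{v/k}\le2V$, the system is built in time $O_k(V^{O(1)})$, and $m^{1/k}=O_k(V^{54})$. It is unstable if and only if the graph has a clique of size $k$. Taking $\epsilon=1/k$, we decide the clique problem in time $O_k(V^{O(1)})$ with an exponent independent of $k$. This contradicts the hypothesis. ∎

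*Remark 3.10.* Time polynomial in $\ell$ and $m$ does suffice. The polynomial in [8, Theorem 3.1] has degree at most $nm$ and can be found by interpolation. Whether it has a root in the critical sector is a problem of real algebra in a fixed number of variables.

*Remark 3.11.* We avoid the stronger exponential time hypothesis on purpose. Lemma 3.5 applies to arbitrary networks. According to [10], a related decomposition occurs in the preprint [5], which announces a subexponential algorithm for 3-SAT. We have not seen [5], use nothing from it, and claim no priority for Lemma 3.5. We know of no way to refute FPT $\ne$ W[1] by these methods. Theorem 3.8 needs no hypothesis.

## 4 The size of the spectrum: The case $\hat\alpha\in(0,1]^n$

### 4.1 A graph with many dominant paths

Let $k\ge1$ and $B\ge2$ be integers, and put $\Gamma=2^{k+3}B$. Let $\sigma_1,\dots,\sigma_k$ be positive numbers with

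$$
\sigma_a\ge\Gamma\sigma_{a+1}\qquad(1\le a<k). \tag{9}
$$

An index $0<i<2^k$ has *level* $a(i)=a$ if it is an odd multiple of $2^{a-1}$. Put $s_i=\sigma_{a(i)}$ and $s_0=s_{2^k}=0$.

A *path* is a sequence $d=(d_i)_{0<i<2^k}$ with entries in $\{0,\dots,B-1\}$. We write

$$
b_i=d_1+\dots+d_i,\qquad \sigma(d)=\sum_is_id_i .
$$

These sequences are the paths from $(0,0)$ to the last layer in the graph $\mathcal G$ whose edges are $(i-1,b_{i-1})\to(i,b_i)$. This graph has at most $4^kB^2$ edges.

The next lemma is our variant of the construction in [4, 14]. The small ratio $\Gamma$ in (9) is what leads to the exact exponent in Theorem 4.3.

**Lemma 4.1.** *There are edge weights $w_i=w_i(b_{i-1},d_i)$ with the following property. For $j\in\{0,\dots,B-1\}^k$, put*

$$
t_j=\sum_{a=1}^kj_a\Gamma^{k-a},\qquad S_j(d)=t_j\sigma(d)-\sum_iw_i,\qquad d^{\,j}_i=j_{a(i)}.
$$

*Then $S_j(d)\le S_j(d^{\,j})-\sigma_k/4$ for every path $d\ne d^{\,j}$.*

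*Proof.* Put $g_a=\Gamma^{k-a}$. For $i$ of level $a$ and $h=2^{a-1}$, define

$$
\Lambda_i=s_{i-h}b_{i-1}-s_{i+h}b_i,\qquad w_i=g_a\big(d_i\Lambda_i+\tfrac12s_id_i^2\big).
$$

Since $s_{i\pm h}\le s_i/\Gamma$ and $0\le b_{i-1}\le b_i\le2^kB$, we have $|\Lambda_i|\le s_i/8$.

The indices of level greater than $a$ are the multiples of $2h$. Collecting terms gives

$$
\sum_{a(i)=a}\Lambda_i=\sum_{a(l)>a}s_l\,(b_{l+h-1}-b_{l-h})=\sum_{a(l)>a}s_l\sum_{|i-l|<h}d_i .
$$

In the last sum, an index $i\ne l$ has level less than $a$ and occurs for at most one $l$. Therefore

$$
\sigma(d)=\sum_{a(i)=a}(s_id_i+\Lambda_i)+\sum_{a(i)<a}s_{i,a}d_i,
$$

with constants $0\le s_{i,a}\le s_i$. Multiply this by $g_aj_a$ and sum over $a$. With $\Delta_i=d_i-j_{a(i)}$ and $\Lambda_i=\Lambda_i(d)$, we obtain

$$
S_j(d)-S_j(d^{\,j})=\sum_i\Big(-g_{a(i)}\Delta_i\Lambda_i-\tfrac12g_{a(i)}s_i\Delta_i^2+\Delta_i\sum_{a>a(i)}g_aj_as_{i,a}\Big).
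$$

Now $\Delta_i^2\ge|\Delta_i|$ and $B\sum_{a>a(i)}g_a\le g_{a(i)}/8$. So the right-hand side is at most $-\frac14\sum_ig_{a(i)}s_i|\Delta_i|\le-\sigma_k/4$. ∎

### 4.2 The number of eigenvalues

**Lemma 4.2.** *If a finite set $\Sigma\subset\mathbb R$ has at least $\Gamma^k$ elements, then $\Sigma-\Sigma$ contains positive numbers $\sigma_1,\dots,\sigma_k$ satisfying (9).*

*Proof.* Put $\Sigma_1=\Sigma$ and $\sigma_a=\max\Sigma_a-\min\Sigma_a$. Divide the convex hull of $\Sigma_a$ into $\Gamma$ equal intervals, and let $\Sigma_{a+1}$ be the part of $\Sigma_a$ in the fullest one. Then (9) holds. Moreover $|\Sigma_k|\ge\Gamma>1$, so $\sigma_k>0$. ∎

**Theorem 4.3.** *Let $\mathcal O\subset(0,1]$ be a nonempty finite set whose span over $\mathbb Q$ has dimension $r$.*

*(i) Every $n$-dimensional system (1) with orders in $\mathcal O$ has at most $C_{\mathcal O}\,n^r$ nonzero eigenvalues, counted with multiplicity.*

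*(ii) For every $\epsilon>0$ and all sufficiently large $n$, some $n$-dimensional system with orders in $\mathcal O$ has at least $n^{r-\epsilon}$ distinct positive eigenvalues.*

*(iii) Let $J\subset(0,1]$ be an interval of positive length and $n=16^k$ with $k\ge1$. Some $n$-dimensional system with orders in $J$ has at least $n^{(\log_2n)/16}-1$ distinct positive eigenvalues.*

*Proof.* (i) We use [17, Part III, Problem 206.2]. It states that a nonzero exponential sum with $D$ real frequencies in an interval of length $\Delta$ has at most $D-1+\Delta h/(2\pi)$ zeros in a closed horizontal strip of height $h$.

The frequencies of $\det(\operatorname{diag}(e^{\alpha_iu})-A)$ are subset sums of the orders, and the largest one has coefficient $1$. They lie in $[0,n]$. In a basis of the group generated by $\mathcal O$, which is free of rank $r$, they have coordinates $O(n)$. Hence $D=O(n^r)$. The bound for the strip $|\Im u|\le\pi$ proves (i).

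(ii) Fix $k$, and let $B$ be even. Choose rationally independent $\beta_1,\dots,\beta_r\in\mathcal O$, and put $P=\lceil\Gamma^{k/r}\rceil$. Apply Lemma 4.2 to the $P^r$ numbers $\sum p_l\beta_l$ with integers $0\le p_l<P$. We obtain (9) with $\sigma_a=\sigma_a^+-\sigma_a^-$, where each $\sigma_a^\pm$ is a sum of at most $rP$ elements of $\mathcal O$. For $\kappa>0$, put

$$
F(z)=\sum_d(-1)^{d_{2^{k-1}}}\,e^{-\kappa\sum_iw_i}\,z^{\sigma(d)} .
$$

At $z_j=e^{\kappa t_j}$, the term of $d$ has modulus $e^{\kappa S_j(d)}$. By Lemma 4.1, for large $\kappa$ the sign of $F(z_j)$ is $(-1)^{j_k}$ for every $j$. The $B^k$ points $z_j$ increase in the lexicographic order of $j$, and $B$ is even. So these signs alternate.

The equation ${}^CD^\beta_{0^+}x=u$ realizes $z^{-\beta}$. On an edge of $\mathcal G$ with step $d_i$ and level $a$, place a chain of such equations, with orders in $\mathcal O$ that add up to

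$$
(B-d_i)\sigma_a^++d_i\sigma_a^-=B\sigma_a^+-s_id_i>0 .
$$

At most $BrP$ equations are needed. Give the chain the gain $e^{-\kappa w_i}$, multiplied by $(-1)^{d_i}$ if $i=2^{k-1}$. The whole graph then realizes $H(z)=z^{-\gamma}F(z)$ for a constant $\gamma$, with $\delta=0$ and $A_0$ strictly triangular. By (2), the matrix $A=A_0-\rho\,\mathbf b\mathbf c^{\mathrm T}$ has

$$
Q(z)=z^{\alpha_1+\dots+\alpha_n}\,(1+\rho H(z)).
$$

For large $\rho$, this function has at least $B^k-1$ positive zeros.

The dimension is at most $4^kB^3rP=O_{k,r}(B^{3+k/r})$. Given $n$, take the largest even $B$ for which this bound is at most $n$, and fill up with uncoupled equations. This gives at least a constant times $n^{k/(3+k/r)}$ positive eigenvalues. The exponent tends to $r$ as $k\to\infty$.

(iii) Take $B=2^k$, a point $\beta$ in the interior of $J$, and sufficiently small numbers satisfying (9). Use one equation of order $\beta-s_id_i$ on each edge. The same argument gives $2^{k^2}-1$ positive eigenvalues with at most $16^k$ equations. ∎

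## 5 Stability of systems with orders in a prescribed interval

The systems of Section 3 have very small orders and rely on cancellation. Both features can be removed if the entries may differ enormously in size. This section does not use Section 3.

**Theorem 5.1.** *Let $J\subset(0,1]$ be an interval of positive length. From a formula $\Phi$ with $v$ variables and $c\ge1$ clauses, one can compute in time $2^{O(\sqrt v)}c^{O(1)}$ a system (1) with rational orders in $J$ whose nonzero entries are numbers $\pm2^e$, with the integers $e$ written in binary. For every real matrix $A'$ with $|a'_{il}-a_{il}|\le|a_{il}|/n$ for all $i,l$, the system with matrix $A'$ is stable if and only if $\Phi$ is unsatisfiable.*

*Consequently, a polynomial-time stability test for such systems, in this encoding, would decide satisfiability in time $2^{O(\sqrt v)}c^{O(1)}$ and would imply FPT = W[1].*

*Proof.* We may assume that $v=k^2$ with $k$ large. Put $B=2^k$. Fix rational numbers $0<\omega\le\beta$ with $[\beta,\beta+\omega]\subset J$, and apply Lemma 4.1 with $\sigma_a=\omega\Gamma^{-a}$. Then $0\le\sigma(d)\le\omega/8$ for every path. Put

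$$
\kappa=\frac{4\,(2^k(k+1)+c+10)}{\sigma_k},\qquad W_i=\lfloor\kappa w_i\rfloor,\qquad p_d(z)=2^{-\sum_iW_i}z^{\sigma(d)},\qquad z_j=2^{\kappa t_j}.
$$

There are fewer than $2^{k2^k}$ paths, and rounding changes each $\log_2p_d$ by less than $2^k$, always upwards. So Lemma 4.1 gives

$$
\sum_{d\ne d^{\,j}}p_d(z_j)\le2^{-c-10}\,p_{d^{\,j}}(z_j). \tag{10}
$$

Read the binary digits of $(d_1,d_2,d_4,\dots,d_{2^{k-1}})$ as an assignment. The path $d^{\,j}$ then represents the assignment $j$. For each clause, take a copy of $\mathcal G$ and delete the edges whose step makes a literal of that clause true. Exactly the paths violating the clause remain. Take also one complete copy of $\mathcal G$.

*The system.* On each edge, with $\beta'=\beta+s_id_i$, place the block

$$
{}^CD^\beta_{0^+}x=-\varepsilon x+2^{-W_i}u,\qquad
{}^CD^{\beta'}_{0^+}y=\varepsilon^{-2}(x-\varepsilon y-\xi),\qquad
{}^CD^{\beta'}_{0^+}\xi=y,
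$$

with input $u$ and output $y$. It realizes

$$
\frac{2^{-W_i}}{(z^\beta+\varepsilon)(\varepsilon^2z^{\beta'}+\varepsilon+z^{-\beta'})}. \tag{11}
$$

All copies receive a common input $u_0$. Let $y_0$ be twice the sum of the outputs of the clause copies, minus the output of the complete copy. Let $F$ be the transfer function from $u_0$ to $y_0$. Close the loop by

$$
{}^CD^\beta_{0^+}u_0=-u_0-\xi_0-\rho y_0,\qquad{}^CD^\beta_{0^+}\xi_0=u_0 .
$$

The dimension satisfies $4^k\le n=O(c\,16^k)$. By (2), $Q$ is the product of the characteristic functions of the edge blocks and of $z^\beta X(z)$, where

$$
X(z)=z^\beta+1+z^{-\beta}+\rho F(z).
$$

We choose powers of two $\rho$, $R$ and $\varepsilon$, in this order, such that for all $d$ and $j$

$$
\rho\,p_d(z_j)\ge12z_j,\qquad R\ge z_j,\qquad R^{\beta/2}\ge10\rho\,(2c+1)\,7^{2^k}\sum_dp_d(1),\qquad\varepsilon\le\frac1{nR}.
$$

Suitable values follow from $\max|W_i|$ and $0\le t_j\le\Gamma^k$, without listing the paths. Their exponents have $O(v+\log c)$ bits.

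*Estimates.* Passing to $A'$ multiplies each coefficient in these expressions by a positive factor $1+O(1/n)$, with one such factor in the numerator for every edge of every path. The estimates below allow for this.

If $a_1,a_2,a_3>0$, $a_1a_3\le4a_2^2$ and $\zeta\in\mathbb C_{\ge0}\setminus\{0\}$, then

$$
|a_1\zeta+a_2+a_3/\zeta|\ge\max\big\{a_2,\ \big|a_1|\zeta|-a_3/|\zeta|\big|\big\}\ge\tfrac16\big(a_1|\zeta|+a_2+a_3/|\zeta|\big). \tag{12}
$$

The first inequality holds because $\Re(a_1\zeta+a_3/\zeta)\ge0$. The second holds because $\min\{a_1|\zeta|,a_3/|\zeta|\}\le2a_2$.

Hence the edge blocks are stable. Also $F(0)=0$, so $Q(0)\ne0$. The eigenvalues in $\mathbb C_{\ge0}$ are therefore the zeros of $X$.

By (11) and (12), the term of a path $d$ in any one copy has modulus at most $7^{2^k}p_d(|z|)$. Put $\Theta=\max\{|z|,1/|z|\}$. If $\Theta>R$, then $\rho|F(z)|\le\Theta^\beta/10$, whereas the sum of the first three terms of $X$ has modulus at least $\Theta^\beta/7$. So $X(z)\ne0$ there, and $X(z)>0$ for real $z>R$.

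If $\Theta\le R$, the function (11) equals $2^{-W_i}z^{s_id_i}(1+O(1/n))$. A path has fewer than $2^k$ edges, $n\ge4^k$, and $|\arg z^{\sigma(d)}|\le\pi/16$. Thus its term equals $p_d(|z|)(1+\theta)$ with $|\theta|\le1/4$.

*Conclusion.* If $\Phi$ is unsatisfiable, every path occurs in some clause copy. For $\Theta\le R$, we get

$$
\Re F(z)\ge\sum_d\big(2\cdot\tfrac34-\tfrac54\big)p_d(|z|)>0 .
$$

Hence $\Re X(z)>0$, and the system is stable.

If $j$ satisfies $\Phi$, then $d^{\,j}$ occurs only in the complete copy. By (10), $F(z_j)\le-\frac12p_{d^{\,j}}(z_j)$, so $X(z_j)\le4z_j-6z_j<0$. Hence $X$ has a positive zero.

The last assertion follows from Lemma 2.1 and the inequality $\sqrt{xy}\le x+y$. ∎

## 6 Examples

**Example 6.1.** Already a planar system can have more unstable eigenvalues than equations. Take

$$
\hat\alpha=\big(\tfrac12,\tfrac14\big),\qquad A=\begin{pmatrix}-11&-60\\1&6\end{pmatrix}.
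$$

With $s=z^{1/4}$, we have $Q=(s^2+11)(s-6)+60=(s-1)(s-2)(s-3)$. The eigenvalues are $1$, $16$ and $81$.

**Example 6.2.** The orders

$$
\frac{128}{71\sqrt{13}},\qquad\frac{64}{71\sqrt{13}},\qquad\frac{90}{47\sqrt{33}},\qquad\frac{45}{47\sqrt{33}}
$$

used in [8] have rational rank two. By Theorem 4.3, large systems with these orders can have $n^{2-o(1)}$ positive eigenvalues. In [8] they are replaced, for one particular matrix, by $\frac12,\frac14,\frac13,\frac16$. With these rational orders, $Q$ is a polynomial of degree at most $6n$ in $z^{1/12}$, so there are at most $6n$ eigenvalues. Any fixed rational replacement gives a linear bound in the same way. None can therefore preserve the number of unstable eigenvalues for all matrices.

## 7 Conclusions

Unless FPT = W[1], incommensurate systems have no polynomial-time counterpart of the Routh–Hurwitz test, and the dependence of exact tests on the common denominator cannot be made subpolynomial. Independently of any hypothesis, the rational rank of a fixed set of orders is the growth exponent of the largest possible spectrum.

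Both hardness theorems are worst-case statements in unbounded dimension. One uses very small orders, and the other uses entries of very different magnitudes. They do not exclude fast tests for well-scaled systems with a stability margin. We have not proved NP-hardness. We also leave open whether the exact problem can be solved in polynomial time in fixed dimension, or for orders bounded away from zero and entries in ordinary binary notation.

## References

[1] V. D. Blondel and J. N. Tsitsiklis, A survey of computational complexity results in systems and control. *Automatica*, **36** (2000), pp. 1249–1274.

[2] P. Borwein, T. Erdélyi and G. Kós, Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, **79** (1999), pp. 22–46.

[3] O. Brandibur and E. Kaslik, Exact stability and instability regions for two-dimensional linear autonomous multi-order systems of fractional-order differential equations. *Fractional Calculus and Applied Analysis*, **24** (2021). arXiv:1910.07237.

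[4] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* PhD thesis, University of Michigan, 1983.

[5] Claude (Anthropic), A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon 2610.00577 (2026), as cited in [10].

[6] W. Deng, C. Li and J. Lü, Stability analysis of linear fractional differential system with multiple time delays. *Nonlinear Dynamics*, **48** (2007), pp. 409–416.

[7] K. Diethelm and S. Hashemishahraki, A stability testing algorithm for incommensurate fractional differential equation systems. arXiv:2603.02269.

[8] K. Diethelm, S. Hashemishahraki, H. D. Thai and H. T. Tuan, A constructive approach for investigating the stability of incommensurate fractional differential systems. arXiv:2312.00017.

[9] R. G. Downey and M. R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, **141** (1995), pp. 109–131.

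[10] D. Frijio, A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731.

[11] K. Gajjar and J. Radhakrishnan, Parametric shortest paths in planar graphs. arXiv:1811.05115.

[12] P. Hrubeš, On the distribution of runners on a circle. *European Journal of Combinatorics*, **89** (2020), Article No. 103137. (Relates vertices of Newton polygons to real roots, as the sign argument in Theorem 4.3 does.)

[13] P. Hrubeš, A subquadratic upper bound on sum-of-squares composition formulas. *39th Computational Complexity Conference*, 2024.

[14] K. Mulmuley and P. Shah, A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, **63** (2001), pp. 253–267.

[15] D. Perrucci and J. Sabia, Real roots of univariate polynomials and straight line programs. *Journal of Discrete Algorithms*, **5** (2007), pp. 471–478.

[16] D. A. Plaisted, New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, **31** (1984), pp. 125–138.

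[17] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I.* Berlin: Springer, 1972.

[18] J. Sabatier, C. Farges and J.-C. Trigeassou, A stability test for non-commensurate fractional order systems. *Systems and Control Letters*, **62** (2013), pp. 739–746.

[19] R. Stanisławski, Modified Mikhailov stability criterion for continuous-time noncommensurate fractional-order systems. *Journal of the Franklin Institute*, **359** (2022), pp. 1677–1688.
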